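\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\rr}{\bm r}
\newcommand{\yy}{\bm y}
\newcommand{\zz}{\bm z}
\newcommand{\src}{\bm s}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\pp}{\bm p}
\newcommand{\xii}{\bm\xi}
\newcommand{\sg}{\bm\sigma}
\newcommand{\al}{\bm\alpha}
\newcommand{\be}{\bm\beta}
\newcommand{\tv}[1]{\Vert #1\Vert_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\sf A Cube-Root Law for Certifying the Image Sources\\ of Every Cuboid Room at High Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
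\maketitle

\begin{abstract}
This article asks how many microphones are needed to certify that the Beurling LASSO recovers the image sources of every cuboid room without spurious spikes. We use the model of Deleforge, Foy, Privat and Sprunck, with an ideal low-pass filter and at most $K$ image sources, and we keep the source at least one array diameter away from the microphones. The array is fixed, while the sampling rate may be as high as each room requires. The answer is $K^{1/3+o(1)}$. For large $K$, every array of at most $c_0K^{1/3}\log\log K$ microphones has a degenerate precertificate in some cubic room at all high sampling rates. Almost every array of at least $C_\delta K^{1/3+\delta}$ microphones has a non-degenerate one in every room. In contrast, at high sampling rates, sixteen generic microphones suffice for exact recovery by noiseless total variation minimization, whatever the value of $K$. The obstruction comes from lattice points on spheres.
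\end{abstract}

\section{Introduction}

\subsection{From image sources to dual certificates}

The impulse response of a cuboid room is commonly modeled as the free field of a cloud of \emph{image sources} \cite{AB}, from which the walls can be reconstructed \cite{SDPF}. Deleforge, Foy, Privat and Sprunck \cite{DFPS} estimate this cloud from the sampled signals of $M$ microphones by solving a convex problem over Radon measures, the Beurling LASSO (BLASSO).

The guarantee available for this method involves a function $\eta_V$, the \emph{vanishing derivatives precertificate} of Duval and Peyr\'e \cite{DP}. If $\eta_V$ is non-degenerate and a rank condition holds, then for small noise and regularization the BLASSO returns one spike per image source and nothing else. Numerical evidence in \cite[Section~4.2]{DFPS} suggests that, in a given room, a large enough spherical array has a non-degenerate precertificate once the sampling rate is high enough.

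We determine how far this observation can be turned into a theorem. An array is built before the room is known, so we look for one array that works in all rooms. It turns out that no array does. The number of microphones must grow with the number $K$ of image sources, and we find the exponent of this growth.

The mechanism is the following. At high sampling rates, $\eta_V$ concentrates on the spheres that are centered at a microphone and pass through an image source. For a compact array, a sphere through a single source carries a weight of about $1/M$. A sphere through $n$ sources that the other microphones hear separately carries about $n/(n+M-1)$. Where two such spheres with $n\gg M$ meet, $\eta_V$ is close to $2$, whereas non-degeneracy requires $|\eta_V|\leq1$. A sphere can contain about $K^{1/3}$ image sources, and not many more.

\subsection{State of the art}

Dual certificates for total variation minimization over measures were developed in \cite{dCG,CFG}. The precertificate of \cite{DP} is the gridless analogue of the criterion of Fuchs \cite{Fuchs} and of the irrepresentable condition \cite{ZY}. It is known from this literature that support stability is more demanding than exact noiseless recovery. Poon, Keriven and Peyr\'e \cite{PKP} prove support stability for $K$ separated spikes from about $K^{3/2}$ random measurements, or about $K$ when the signs are random. These are sufficient conditions for a measure fixed before the measurements are drawn.

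On the geometric side, Dokmani\'c et al.\ \cite{Dok} and Boutin and Kemper \cite{BK} show that four microphones in almost any position recover the walls of a given room from exact first-order arrival times. There, the exceptional positions depend on the room. Guarantees that hold for all configurations were recently obtained by Jin and Zhou \cite{JZ}, for a heat equation whose data reduce to unlabeled source--sensor distances. In $\R^3$, any $3K+1$ sensors in general position identify any $K$ positive sources, and one specially built array of $3K$ sensors does not. These works concern identifiability and do not address the BLASSO.

For the operator of \cite{DFPS}, we are not aware of an earlier lower bound that applies to every array and grows with $K$, nor of a non-degeneracy result that covers every room with one array.

\subsection{Main contributions and organization of the article}

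Section~\ref{sec:model} recalls the model. It defines the least number $M^*(K)$ of microphones that certifies every room with at most $K$ image sources in range, the source being at least one array diameter away. The required sampling rate may depend on the room.

Section~\ref{sec:results} states the results. The main one is $M^*(K)=K^{1/3+o(1)}$. For non-collinear arrays of at least five microphones, the lower bound comes with a failure of the BLASSO itself, for every regularization parameter. We also show that sixteen generic microphones suffice for exact noiseless recovery at high sampling rates, so that the gap between the two notions of recovery is polynomial in $K$. The proofs occupy Sections~\ref{sec:limit} to~\ref{sec:upper}. Section~\ref{sec:example} gives an explicit example with $32$ microphones.

\section{Modeling of the recovery problem}\label{sec:model}

\subsection{The direct problem}\label{sec:direct}

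The speed of sound is set to $1$. An \emph{array} is a family $Y=(\yy_1,\dots,\yy_M)$ of distinct points of $\R^3$. We write $\Delta$ for its diameter, and
\[
d_m(\rr)=|\rr-\yy_m|,\qquad \uu_m(\rr)=\nabla d_m(\rr).
\]
A \emph{scene} consists of an open cuboid $\Omega$ containing the array, in any position and orientation, and a source $\src\in\Omega\setminus Y$. It is \emph{separated} if $\dist(\src,Y)\geq\Delta$.

\paragraph{The image sources}
In a frame where $\Omega=\prod_j(0,L_j)$, the image sources are the points
\[
\sg\odot\src+2\bm q\odot(L_1,L_2,L_3),\qquad \sg\in\{-1,1\}^3,\ \bm q\in\Z^3,
\]
where $\odot$ is the entrywise product. Each cell $\prod_j(n_jL_j,(n_j+1)L_j)$, $\bm n\in\Z^3$, contains exactly one of them. Lowering some $|n_j|$ by one reflects this point across a plane that separates it from $\Omega$, and hence \emph{brings it closer to every microphone}. In particular, no image source is closer to a microphone than $\src$.

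Given a duration $T$, the target is the cloud of sources heard by all microphones:
\[
S=S_T=\{\rr_k\}=\Big\{\text{image sources }\rr:\ \max_m d_m(\rr)<T\Big\},\qquad \psi^*=\sum_k a_k\delta_{\rr_k}.
\]
We assume that $S$ is not empty. The amplitudes $a_k>0$ are arbitrary, which covers all positive reflection coefficients. As in the finite model of \cite[Section~2.2]{DFPS}, the remaining image sources are discarded.

\paragraph{The observations}
Let $f$ be the sampling rate, $N=\lfloor fT\rfloor+1$ and $\kappa(t)=\sin(\pi t)/(\pi t)$. Set
\[
g(t)=\frac1t\big(\kappa(n-ft)\big)_{0\leq n<N}\in\R^N,\qquad \gamma(\rr)=\big(g(d_m(\rr))\big)_{1\leq m\leq M}\in\R^{MN}.
\]
Fix any $\varepsilon\in(0,\dist(\src,Y))$ and let $X=\{\rr:\dist(\rr,Y)\geq\varepsilon\}$, so that $S$ lies in the interior of $X$. For a finite signed measure $\psi$ on $X$, put $\Gamma\psi=\int\gamma\,d\psi$. The adjoint is $\Gamma^*\vv(\rr)=\langle\vv,\gamma(\rr)\rangle$. This is the operator of \cite{DFPS}, up to a factor $4\pi$ that plays no role.

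\subsection{The convex relaxation and its precertificate}

For data $\bm x=\Gamma\psi^*+\bm e$ and $\lambda>0$, the BLASSO and its noiseless limit are
\begin{equation}\label{eq:blasso}\tag{$\mathcal B_\lambda$}
\boxed{\ \min_\psi\ \tfrac12\|\bm x-\Gamma\psi\|^2+\lambda\tv\psi\ }
\end{equation}
\begin{equation}\label{eq:bp}\tag{$\mathcal B_0$}
\boxed{\ \min_\psi\ \tv\psi\quad\text{subject to}\quad\Gamma\psi=\Gamma\psi^*.\ }
\end{equation}
Consider the interpolation conditions
\begin{equation}\label{eq:interp}
\eta(\rr_k)=1,\qquad\nabla\eta(\rr_k)=0\qquad\text{for all }k.
\end{equation}
A function $\eta=\Gamma^*\vv$ that satisfies \eqref{eq:interp} is \emph{non-degenerate} if $|\eta|<1$ on $X\setminus S$ and its Hessian is invertible at every $\rr_k$. The precertificate is $\eta_V=\Gamma^*\vv_V$, where $\vv_V$ has least norm among the vectors for which \eqref{eq:interp} holds. It does not depend on the amplitudes. Let $G$ be the matrix whose $4|S|$ columns are $\gamma(\rr_k)$ and $f^{-1}\partial_j\gamma(\rr_k)$, $j=1,2,3$.

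\begin{definition}
A scene is \textbf{certified} at duration $T$ if, for every $\varepsilon$ as above and all large enough $f$, the matrix $G$ is injective and $\eta_V$ is non-degenerate. It is \textbf{obstructed} at duration $T$ if $\lim_{f\to\infty}\eta_V(\zz)>1$ at some point $\zz$ with $\dist(\zz,Y)\geq\dist(\src,Y)$.

We denote by $M^*(K)$ the least size of an array for which every separated scene is certified at every duration $T$ with $|S_T|\leq K$.
\end{definition}

In an obstructed scene, $\eta_V$ is degenerate for every $\varepsilon$ and all large $f$. In a certified scene, the theorem of Duval and Peyr\'e \cite[Theorem~2]{DP}, as stated in \cite[Section~4.2]{DFPS}, applies for all large $f$. It says that if $\lambda$ and $\|\bm e\|/\lambda$ are small enough, then \eqref{eq:blasso} has a unique solution, made of exactly $|S|$ spikes that converge to those of $\psi^*$ as $\lambda\to0$.

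\section{Analysis of the number of microphones}

\subsection{Obstruction and recovery}\label{sec:results}

Our main result is the following.

\begin{theorem}\label{th:main}
There are absolute constants $c_0,K_0>0$, and for each $\delta>0$ a constant $C_\delta$, such that
\[
c_0\,K^{1/3}\log\log K\ \leq\ M^*(K)\ \leq\ C_\delta\,K^{1/3+\delta}\qquad\text{for all }K\geq K_0.
\]
\end{theorem}

Thus the exponent is $1/3$, and the upper bound is false for $\delta=0$. Each inequality follows from a more precise statement.

\paragraph{An obstruction for every array}

\begin{theorem}\label{th:lower}
Consider any array of $M\geq2$ microphones.
\begin{enumerate}[(i)]
\item Let $K\geq K_0$ and $M\leq c_0K^{1/3}\log\log K$. For almost every $L\geq10\Delta$, some separated scene whose room is a cube of side $L$ is obstructed at $T=LK^{1/3}/3$ and has $|S_T|\leq K$.
\item Whatever $M$, the scenes that are obstructed at every large enough $T$ are dense among all scenes.
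\item Suppose that $M\geq5$ and that the array is not collinear. The scenes in (i) and (ii) can then be chosen so that, for each such $T$ and each $\varepsilon$, there is $\tau>0$ with the following property. For all large $f$, \textbf{all} $\lambda>0$ and all $\|\bm e\|\leq\tau\lambda$, Problem~\eqref{eq:blasso} has no solution of the form
\begin{equation}\label{eq:faithful}
\sum_k\tilde a_k\delta_{\tilde\rr_k},\qquad\tilde a_k>0,\quad|\tilde\rr_k-\rr_k|\leq\tau/f.
\end{equation}
This remains true if \eqref{eq:blasso} is restricted to nonnegative measures.
\end{enumerate}
\end{theorem}

\paragraph{Recovery with generic arrays}

\begin{theorem}\label{th:upper}
Let $\Sigma$ be $\R^3$ or a sphere. Almost every array in $\Sigma^M$ has the following properties.
\begin{enumerate}[(i)]
\item If $M\geq C_\delta K^{1/3+\delta}$, every separated scene is certified at every $T$ with $|S_T|\leq K$.
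\item If $M\geq16$, then for every scene, every $T$ and every $\varepsilon$, the measure $\psi^*$ is the unique solution of \eqref{eq:bp} for all large $f$.
\end{enumerate}
\end{theorem}

Combining the two theorems shows that the failure takes the form of extra spikes.

\begin{corollary}\label{cor:extra}
Take an array as in Theorem~\ref{th:upper} with $M\geq16$, a scene and a duration as in Theorem~\ref{th:lower}(iii), $\bm e=0$, and $f$ large. As $\lambda\to0$, the solutions of \eqref{eq:blasso} converge weakly-$*$ to $\psi^*$. However, for all small $\lambda$, each of them has more than $|S|$ points in its support.
\end{corollary}

\subsection{The precertificate at high sampling rates}\label{sec:limit}

In this section the scene, $T$ and $\varepsilon$ are fixed, and $f\to\infty$. We first identify the limit of $\eta_V$ (Lemma~\ref{lem:limit}). We then derive criteria for non-degeneracy (Lemma~\ref{lem:nondeg}), for the rank condition (Lemma~\ref{lem:rank}) and for failure (Lemma~\ref{lem:fail}).

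An \emph{arrival} is a pair $(m,\rho)$ with $\rho\in d_m(S)$. Given weights $w=(w_{m,\rho})$ indexed by the arrivals, and extended by zero to all other pairs, define
\[
W_w(\zz)=\sum_{m=1}^Mw_{m,d_m(\zz)}.
\]
Let $w^*$ be the solution of
\begin{equation}\label{eq:qp}
\min_w\ \sum_{(m,\rho)}\rho^2w_{m,\rho}^2\quad\text{subject to}\quad W_w(\rr_k)=1\text{ for all }k.
\end{equation}
The constant weights $1/M$ are feasible. By the Lagrange conditions, a feasible $w$ equals $w^*$ if and only if there are numbers $\mu_k$ such that
\begin{equation}\label{eq:lagrange}
w_{m,\rho}=\rho^{-2}\sum_{k:\,d_m(\rr_k)=\rho}\mu_k.
\end{equation}

For $\vv=(\vv_m)_m\in\R^{MN}$ we have $\Gamma^*\vv=\sum_m\varphi_m\circ d_m$, where $\varphi_m(t)=\langle\vv_m,g(t)\rangle$. We say that a bounded family of vectors $\vv$, indexed by $f$, has \emph{limit weights} $w$ if
\begin{equation}\label{eq:profile}
f^{-i}\varphi_m^{(i)}(t)=\sum_{\rho\in d_m(S)}w_{m,\rho}\,\kappa^{(i)}\big(f(t-\rho)\big)+o(1),\qquad i=0,1,2,
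\end{equation}
uniformly in $t\geq\varepsilon$. This implies $\Gamma^*\vv(\zz)\to W_w(\zz)$ for every $\zz\in X$.

\begin{lemma}\label{lem:limit}
Every feasible point $w$ of \eqref{eq:qp} gives the limit weights of some family $\vv$ for which $\Gamma^*\vv$ satisfies \eqref{eq:interp} for large $f$. Moreover, $\vv_V$ exists for large $f$ and has limit weights $w^*$.
\end{lemma}

\begin{proof}
Since $\kappa(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\omega t}d\omega$, we have $|\kappa^{(i)}(t)|\leq C_i/(1+|t|)$, and Parseval's identity gives
\[
\sum_{n\in\Z}\kappa^{(i)}(n-t)\,\kappa^{(j)}(n-t')=(-1)^i\kappa^{(i+j)}(t-t').
\]
If $(m,\rho)$ is an arrival, then $0<\rho<T$. The terms of $(\kappa^{(j)}(n-f\rho))_n$ with $n\notin[0,N-1]$ therefore have $\ell^2$ norm $O(f^{-1/2})$. By the Cauchy--Schwarz inequality we obtain, for $i,j\leq2$ and uniformly in $t\geq\varepsilon$,
\begin{equation}\label{eq:gram}
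\|g^{(i)}(t)\|=O(f^i),\qquad
\frac{\langle g^{(i)}(t),g^{(j)}(\rho)\rangle}{f^{i+j}}=\frac{(-1)^j}{\rho^2}\,\kappa^{(i+j)}\big(f(t-\rho)\big)+O(f^{-1/2}).
\end{equation}
Here the derivatives that fall on the factors $1/t$ and $1/\rho$ contribute $O(1/f)$. So does the replacement of $1/(t\rho)$ by $1/\rho^2$, because $|t-\rho|\,|\kappa^{(i+j)}(f(t-\rho))|=O(1/f)$.

Define a linear map $J\vv=(w,w')$ by $w_{m,\rho}=\varphi_m(\rho)$ and $w'_{m,\rho}=f^{-1}\varphi_m'(\rho)$, where $(m,\rho)$ runs over the arrivals. By \eqref{eq:gram}, $JJ^\top$ converges to the diagonal matrix with entries $\rho^{-2}$ and $\pi^2/(3\rho^2)$. Hence $J$ is onto for large $f$. The least-norm preimage of $(w,w')$ is $J^\top(JJ^\top)^{-1}(w,w')$, and its squared norm is given by the quadratic form $(JJ^\top)^{-1}$. If $(w^f,w'^f)\to(w,0)$, these preimages satisfy
\[
\vv_m=\sum_\rho\rho^2w_{m,\rho}\,g(\rho)+o(1).
\]
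By \eqref{eq:gram}, they have limit weights $w$.

In terms of $J\vv=(w,w')$, conditions \eqref{eq:interp} read
\[
W_w(\rr_k)=1,\qquad\sum_mw'_{m,d_m(\rr_k)}\,\uu_m(\rr_k)=0\qquad\text{for all }k.
\]
These equations define an affine space that does not depend on $f$. It contains $(w,0)$ for every feasible $w$, which proves the first claim. The vector $\vv_V$ is the least-norm preimage of the minimizer of the form $(JJ^\top)^{-1}$ on this space. The minimizer of a positive definite form on a fixed affine space depends continuously on the form, so it converges to $(w^*,0)$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Assume that the array is not coplanar. Let $\eta=\Gamma^*\vv$ satisfy \eqref{eq:interp}, where $\vv$ has limit weights $w$ that are positive on all arrivals. If $W_w<1$ on $X\setminus S$, then $\eta$ is non-degenerate for large $f$.
\end{lemma}

\begin{proof}
Fix $k$ and write $\uu_m=\uu_m(\rr_k)$ and $w_m=w_{m,d_m(\rr_k)}$, so that $\sum_mw_m=1$. The vectors $\uu_m$ span $\R^3$. By \eqref{eq:profile}, uniformly for $|\bm h|\leq1/2$,
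\[
\eta(\rr_k+\bm h/f)\to\sum_mw_m\kappa(\uu_m\cdot\bm h),\qquad
f^{-2}D^2\eta(\rr_k+\bm h/f)\to\sum_mw_m\kappa''(\uu_m\cdot\bm h)\,\uu_m\uu_m^\top.
\]
On $[-1/2,1/2]$ we have $\kappa>0$ and $\kappa''<0$. For large $f$, the function $\eta$ is therefore positive with negative definite Hessian on the ball $|\rr-\rr_k|\leq1/(2f)$. By \eqref{eq:interp}, $0<\eta<1$ on this ball minus its center.

Suppose that, along a sequence $f\to\infty$, we have $|\eta(\zz_f)|\geq1$ at points $\zz_f\in X$ outside all these balls. By \eqref{eq:profile} the points $\zz_f$ are bounded, so we may assume that $\zz_f\to\zz$. Then $1\leq\limsup|\eta(\zz_f)|\leq W_w(\zz)$, which forces $\zz=\rr_k$ for some $k$. We may also assume that the direction of $\zz_f-\rr_k$ converges to a unit vector $\bm\omega$. Choose $m$ with $\uu_m\cdot\bm\omega\neq0$. The quantity
\[
f\,|d_m(\zz_f)-d_m(\rr_k)|=f\,|\zz_f-\rr_k|\,\big(|\uu_m\cdot\bm\omega|+o(1)\big)
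\]
stays away from $0$, so the corresponding value of $|\kappa|$ stays away from $1$. Since $w_m>0$, \eqref{eq:profile} yields $\limsup|\eta(\zz_f)|<1$, a contradiction.
\end{proof}

We say that microphone $m$ \emph{isolates} $\rr_k$ if $d_m(\rr_l)\neq d_m(\rr_k)$ for all $l\neq k$. We will use the assumption
\begin{equation}\label{eq:H}\tag{$H$}
\text{for each }k,\text{ the vectors }\uu_m(\rr_k)\text{ of the microphones that isolate }\rr_k\text{ span }\R^3.
\end{equation}

\begin{lemma}\label{lem:rank}
If each source is isolated by some microphone, the vectors $\gamma(\rr_k)$ are linearly independent for large $f$. Under \eqref{eq:H}, the least singular value of $G$ is bounded away from $0$ for large $f$.
\end{lemma}

\begin{proof}
We have $G=J^\top A$, where $A$ sends $(b_k,\bm h_k)_k$ to the pair
\[
w_{m,\rho}=\sum_{k:\,d_m(\rr_k)=\rho}b_k,\qquad w'_{m,\rho}=\sum_{k:\,d_m(\rr_k)=\rho}\uu_m(\rr_k)\cdot\bm h_k.
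\]
The map $A$ does not depend on $f$. A microphone that isolates $\rr_k$ reads off $b_k$ and $\uu_m(\rr_k)\cdot\bm h_k$. Thus $(b_k)\mapsto w$ is injective in the first case, and $A$ is injective in the second. We conclude because $JJ^\top$ has a positive definite limit.
\end{proof}

The next lemma is a gridless form of the necessity of the irrepresentable condition \cite{ZY}. The regime $\lambda\to0$ is studied in \cite{DP}. We need a version that is uniform in $\lambda$ and $f$.

\begin{lemma}\label{lem:fail}
If the scene is obstructed and \eqref{eq:H} holds, then the conclusion of Theorem~\ref{th:lower}(iii) holds.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that do not depend on $f$, $\lambda$, $\tau\leq1$ or the amplitudes. Suppose that a measure $\psi$ of the form \eqref{eq:faithful} is a solution, and put $\vv=(\bm x-\Gamma\psi)/\lambda$. With or without the sign constraint, first-order optimality gives $\Gamma^*\vv\leq1$ on $X$, with equality at each $\tilde\rr_k$. These points are interior to $X$ for large $f$, so the gradient of $\Gamma^*\vv$ vanishes there. If $\tilde G$ is the analogue of $G$ at the points $\tilde\rr_k$, we get
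\[
\tilde G^\top\vv=G^\top\vv_V,\qquad\|\tilde G-G\|\leq C\tau,
\]
where the estimate comes from \eqref{eq:gram}.

Let $\bm b=\big(a_k-\tilde a_k,\,-\tilde a_kf(\tilde\rr_k-\rr_k)\big)_k$. Taylor's formula gives $\lambda\vv=G\bm b+\bm e'+\bm e$. By \eqref{eq:gram} and Lemma~\ref{lem:rank}, the remainder satisfies
\[
\|\bm e'\|\leq C\sum_k\tilde a_kf^2|\tilde\rr_k-\rr_k|^2\leq C\tau\|\bm b\|\leq C\tau\|G\bm b\|.
\]
For small $\tau$, it follows that $\|G\bm b\|\leq2\lambda(\|\vv\|+\tau)$.

The vector $\vv_V$ lies in the range of $G$. The component of $\vv-\vv_V$ orthogonal to this range thus has norm at most $(\|\bm e'\|+\|\bm e\|)/\lambda\leq C\tau(1+\|\vv\|)$. By Lemma~\ref{lem:rank}, the component in the range has norm at most
\[
C\|G^\top(\vv-\vv_V)\|=C\|(G-\tilde G)^\top\vv\|\leq C\tau\|\vv\|.
\]
Since $\vv_V$ is bounded, we obtain $\|\vv-\vv_V\|\leq C\tau$ for small $\tau$. At the point $\zz\in X$ given by the obstruction, $\Gamma^*\vv(\zz)\geq\eta_V(\zz)-C\tau$. This exceeds $1$ for small $\tau$ and large $f$, a contradiction.
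\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

The image sources form eight translates of a lattice, and two opposite translates can be positioned independently. We put one in rational position with respect to $\yy_1$, and the other with respect to $\yy_2$. The scale and the orientation remain free, and we use them to remove all unwanted coincidences (Lemma~\ref{lem:generic}). The relevant weights can then be computed exactly (Lemma~\ref{lem:load}).

If $M\geq5$ and the array is not collinear, number it so that $\yy_3,\yy_4,\yy_5$ are not collinear. Let $\pp_m$ be the position of microphone $m$ relative to the midpoint of the first two, so that $\pp_2=-\pp_1=:\pp\neq0$. Choose $\bm Q,\al,\be\in\Z^3$, with $Q_j>0$, such that
\begin{equation}\label{eq:cong}
\beta_j\not\equiv\pm\alpha_j\pmod{Q_j}\quad(j=1,2,3),\qquad\alpha_1,\beta_1\not\equiv0\pmod{Q_1}.
\end{equation}
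We work in the frame of the room. For $\ell>0$ and $R\in SO(3)$, set
\begin{equation}\label{eq:scene}
\Omega=\prod_j\Big(0,\frac{\ell Q_j}2\Big),\qquad\yy_m=\frac\ell2(\be+\al)+R\pp_m,\qquad\src=\frac\ell2(\be-\al)-R\pp.
\end{equation}
The image sources are then labeled by the pairs $(\sg,\xii)\in\{-1,1\}^3\times\Z^3$ such that, modulo $Q_j$, $\xi_j\equiv\alpha_j$ if $\sigma_j=1$ and $\xi_j\equiv\beta_j$ if $\sigma_j=-1$. The image source $\rr$ with this label satisfies
\begin{equation}\label{eq:label}
\yy_m-\rr=\ell\xii+\sg\odot R\pp+R\pp_m.
\end{equation}
By \eqref{eq:cong}, $\xii$ is nonzero and determines $\sg$. Writing $\bm1=(1,1,1)$, we have
\[
d_1(\rr)=\ell|\xii|\ \text{ if }\sg=\bm1,\qquad d_2(\rr)=\ell|\xii|\ \text{ if }\sg=-\bm1.
\]

\begin{lemma}\label{lem:generic}
The following hold for almost every $(\ell,R)$.
\begin{enumerate}[(i)]
\item If two image sources with distinct labels $(\sg,\xii)$ and $(\sg',\xii')$ are equidistant from $\yy_m$, then $\sg=\sg'$. Moreover, either $m=1$ and $\sg\neq-\bm1$, or $m=2$ and $\sg\neq\bm1$.
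\item For $m\geq3$, no sphere centered at $\yy_m$ and passing through an image source contains a circle of the form $\{d_1^2=\ell^2k_1,\ d_2^2=\ell^2k_2\}$ with $k_1,k_2$ integers.
\item If $\yy_3,\yy_4,\yy_5$ are not collinear, their plane contains no image source.
\end{enumerate}
\end{lemma}

\begin{proof}
Each violation implies one of countably many real-analytic equations on the connected manifold $(0,\infty)\times SO(3)$. Such an equation holds either on a null set or identically, so we only have to examine identities. By \eqref{eq:label},
\begin{equation}\label{eq:square}
d_m(\rr)^2=\ell^2|\xii|^2+2\ell\big[(\sg\odot\xii)\cdot R\pp+\xii\cdot R\pp_m\big]+|\pp|^2+|\pp_m|^2+2(\sg\odot R\pp)\cdot R\pp_m.
\end{equation}

(i) Suppose that two distinct labels give the same function \eqref{eq:square}. The rotations span the space of $3\times3$ matrices, so the coefficient of $\ell$ yields
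\[
(\sg\odot\xii-\sg'\odot\xii')\,\pp^\top+(\xii-\xii')\,\pp_m^\top=0.
\]
If $\pp_m$ is not a multiple of $\pp$, then $\xii=\xii'$ and the labels coincide. Hence $\pp_m=t\pp$, and $(\sigma_j+t)\xi_j=(\sigma_j'+t)\xi_j'$ for all $j$. If $t=0$, the condition $\beta_j\not\equiv-\alpha_j$ forces $\sg=\sg'$, and the labels coincide again. So $t\neq0$. The constant term of \eqref{eq:square}, with $R\pp$ along the $j$-th axis, now gives $\sigma_j=\sigma_j'$. Since $\xii\neq\xii'$, we must have $\sigma_j=-t$ for some $j$. The claim follows, as $t=-1$ means $m=1$ and $t=1$ means $m=2$.

(ii) The center of such a sphere lies on the axis of the circle, so $\pp_m=t\pp$ with $t\neq\pm1$. On the circle,
\[
d_m^2=\tfrac12\ell^2\big((1-t)k_1+(1+t)k_2\big)+(t^2-1)|\pp|^2.
\]
This has no term linear in $\ell$. The coefficient of $\ell$ in \eqref{eq:square} is $2((\sg+t\bm1)\odot\xii)\cdot R\pp$, which does not vanish identically.

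(iii) Let $\bm\omega$ be a unit normal to the plane of $\pp_3,\pp_4,\pp_5$. The coefficient of $\ell$ in $R\bm\omega\cdot(\yy_3-\rr)$ is $R\bm\omega\cdot\xii$, which does not vanish identically.
\end{proof}

\begin{lemma}\label{lem:load}
Let $(\ell,R)$ be as in Lemma~\ref{lem:generic}, and suppose that \eqref{eq:scene} is a scene. Let $\rho_1,\rho_2$ satisfy $\Delta+\ell|\al|\leq\rho_i<T-\Delta$ and $|\rho_1-\rho_2|<2|\pp|$. With congruences taken entrywise modulo $\bm Q$, put
\[
n_1=\#\{\xii\equiv\al:\ell|\xii|=\rho_1\},\qquad n_2=\#\{\xii\equiv\be:\ell|\xii|=\rho_2\}.
\]
The scene is obstructed at duration $T$ as soon as
\begin{equation}\label{eq:criterion}
n_1n_2\,(1-\Delta/\rho_1)^2(1-\Delta/\rho_2)^2>(M-1)^2.
\end{equation}
\end{lemma}

\begin{proof}
The sphere $\{d_1=\rho_1\}$ contains $n_1\geq1$ image sources with $\sg=\bm1$. They belong to $S_T$ because $\rho_1+\Delta<T$. By Lemma~\ref{lem:generic}(i), the sphere contains no other image source, and each of these $n_1$ sources is isolated by every microphone $m\neq1$.

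Write $w_1=w^*_{1,\rho_1}$. By \eqref{eq:lagrange}, the constraint at such a source $\rr_k$ reads
\[
w_1+\mu_kB_k=1,\qquad\text{where}\quad B_k=\sum_{m\neq1}d_m(\rr_k)^{-2}\leq\frac{M-1}{(\rho_1-\Delta)^2}.
\]
Substituting $\mu_k=(1-w_1)/B_k$ in $w_1=\rho_1^{-2}\sum_k\mu_k$, where the sum is over the $n_1$ sources, we find
\[
w_1=\frac{\theta_1}{1+\theta_1},\qquad\theta_1=\sum_k\frac1{\rho_1^2B_k}\geq\frac{n_1(1-\Delta/\rho_1)^2}{M-1}.
\]
The same computation applies to $w_2=w^*_{2,\rho_2}$. Condition \eqref{eq:criterion} gives $\theta_1\theta_2>1$, which is equivalent to $w_1+w_2>1$.

The two spheres meet along a circle, because $|\rho_1-\rho_2|<|\yy_1-\yy_2|<\rho_1+\rho_2$. By Lemma~\ref{lem:generic}(ii), all but finitely many points $\zz$ of this circle satisfy $d_m(\zz)\notin d_m(S)$ for every $m\geq3$. At such a point,
\[
\dist(\zz,Y)\geq\rho_1-\Delta\geq\ell|\al|=d_1(\src)\geq\dist(\src,Y),
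\]
and Lemma~\ref{lem:limit} gives $\eta_V(\zz)\to w_1+w_2>1$.
\end{proof}

We can now prove Theorem~\ref{th:lower}.

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Take
\begin{equation}\label{eq:cube}
\bm Q=(5,5,5),\qquad\al=(1,0,0),\qquad\be=(2,1,1),\qquad\ell=2L/5.
\end{equation}
Then \eqref{eq:cong} holds and $\Omega=(0,L)^3$. The microphones lie within $\Delta$ of $\frac L5(3,1,1)$, and the source lies within $\Delta/2$ of $\frac L5(1,1,1)$. Also $\dist(\src,Y)\geq\ell-\Delta\geq3\Delta$. Hence \eqref{eq:scene} is a separated scene. By Fubini's theorem, for almost every $L$, Lemma~\ref{lem:generic} applies to almost every $R$.

\emph{Two crowded spheres of the same radius.} Let $\nu(n)$ be the number of $\bm\zeta\in\Z^3$ with $|\bm\zeta|^2=n$, and suppose that $n\equiv4\pmod5$. Modulo $5$, each such $\bm\zeta$ is one of the $6$ signed permutations of $2\al=(2,0,0)$ or one of the $24$ signed permutations of $2\be=(4,2,2)$. By symmetry, one of the two classes $2\al$, $2\be$ contains at least $\nu(n)/30$ solutions. The matrix
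\[
V=\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix}
\]
satisfies $|V\bm\zeta|=3|\bm\zeta|$, and modulo $5$ we have
\[
3(2\al)\equiv V(2\be)\equiv\al,\qquad3(2\be)\equiv V(2\al)\equiv\be.
\]
Apply the injective maps $\bm\zeta\mapsto3\bm\zeta$ and $\bm\zeta\mapsto V\bm\zeta$ to the larger class. We see that \emph{both} classes $\al$ and $\be$ contain at least $\nu(n)/30$ points with $|\xii|^2=9n$.

\emph{Choice of the radius.} If all prime factors of $k$ are congruent to $3$ modulo $4$, Hurwitz's formula (see \cite{Olds}) states that
\[
\nu(k^2)=6\prod_{q^e\,\|\,k}\Big(q^e+2\,\frac{q^e-1}{q-1}\Big)\geq6k\prod_{q\mid k}\Big(1+\frac2q\Big),
\]
where $q$ runs over primes. Put $x=K^{1/3}/9$, so that $T=3Lx$. The product of the primes $q\equiv3\pmod4$ up to $\frac12\log x$ is at most $4^{(\log x)/2}\leq x$. Multiply it by a power of $3$ to obtain $k\in(x/3,x]$. By Mertens' theorem for progressions, the sum of $1/q$ over these primes is $\frac12\log\log\log x+O(1)$. Therefore $\nu(k^2)\geq c_1x\log\log x$ for large $x$, with an absolute $c_1>0$.

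Since $5\nmid k$, one of $k^2$ and $4k^2$ is congruent to $4$ modulo $5$. Call it $n$, and note that $\nu(n)\geq\nu(k^2)$. Take $\rho_1=\rho_2=3\ell\sqrt n\in(\ell x,6\ell x]$. For $x\geq2$ we have $\rho_i\geq2\ell\geq8\Delta$ and $\rho_i+\Delta\leq2.4Lx+0.1L<T$, so Lemma~\ref{lem:load} applies. Since $n_i\geq\nu(n)/30$ and $(1-\Delta/\rho_i)^2>1/2$, condition \eqref{eq:criterion} holds whenever $M\leq\frac{c_1}{60}x\log\log x$. This is the case for suitable absolute $c_0$ and $K_0$.

Finally, counting cells gives $|S_T|\leq(2T/L+2)^3\leq(9x)^3=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii) and (iii)]
Write a given scene in the frame of its room, and let $R_0$ be the orientation of the array. For small $\ell_0$, choose integer vectors $\bm Q$, $\al$, $\be$ that satisfy \eqref{eq:cong} and lie within a bounded distance of
\[
2(L_1,L_2,L_3)/\ell_0,\qquad(\yy_1-\src)/\ell_0,\qquad(\yy_2+\src)/\ell_0,
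\]
respectively. With $(\ell,R)=(\ell_0,R_0)$, formula \eqref{eq:scene} gives a scene within $O(\ell_0)$ of the original one. Move $(\ell,R)$ slightly so that Lemma~\ref{lem:generic} applies.

A fixed translate of a lattice $\Lambda\subset\R^3$ has $\frac{4\pi}3\rho^3/\det\Lambda+O(\rho^{3/2})$ points in the ball of radius $\rho$ centered at the origin \cite{Landau}. So there is $c_2>0$ such that, for large $T$, each of the classes $\al$, $\be$ has at least $c_2T^2$ points in the shell $T/2<\ell|\xii|\leq T/2+|\pp|$. The integer $|\xii|^2$ takes $O(T)$ values in this shell. We can thus find $\rho_1,\rho_2\in(T/2,T/2+|\pp|]$ for which $n_1$ and $n_2$ are at least a constant multiple of $T$. Lemma~\ref{lem:load} applies for all large $T$, which proves (ii).

Under the assumptions of (iii), parts (i) and (iii) of Lemma~\ref{lem:generic} show that microphones $3$, $4$ and $5$ isolate every source and see it in independent directions. Hence \eqref{eq:H} holds, and Lemma~\ref{lem:fail} concludes.
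\end{proof}

\subsection{Proofs of Theorem~\ref{th:upper}, Theorem~\ref{th:main} and Corollary~\ref{cor:extra}}\label{sec:upper}

We show that only a bounded number of microphones can confuse a given point with an image source (Lemma~\ref{lem:fifteen}), and that no sphere is much more crowded than those constructed above (Lemma~\ref{lem:sphere}). The first lemma combines bisector planes, as used in \cite{JZ}, with a dimension count over all rooms.

\begin{lemma}\label{lem:fifteen}
Almost every array in $\Sigma^M$ has no four coplanar microphones and has the following property. For every scene and every $\zz\in\R^3$, at most $15$ indices $m$ satisfy $d_m(\zz)=d_m(\rr)$ for some image source $\rr\neq\zz$.
\end{lemma}

\begin{proof}
The first assertion is clear. A cuboid with a source is described by a rotation, a corner, three lengths and the source position. These range over a semialgebraic set of dimension $12$, on which the image source with given $(\sg,\bm q)$ is a polynomial function. Together with $\zz$, this makes $15$ parameters.

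Fix $16$ indices $m$ and a pair $(\sg,\bm q)$ for each, and let $\rr^{(m)}$ be the corresponding image sources. Consider the set of parameters and positions $\yy_m\in\Sigma$ such that, for each of the $16$ indices, $\rr^{(m)}\neq\zz$ and $\yy_m$ lies on the bisector plane of $\zz$ and $\rr^{(m)}$. This set is semialgebraic, of dimension at most
\[
15+16(\dim\Sigma-1)<16\dim\Sigma.
\]
Its projection to $\Sigma^{16}$ is therefore null. There are only countably many choices of indices and pairs.
\end{proof}

\begin{lemma}\label{lem:sphere}
For each $\delta>0$ there is $C_\delta'$ such that, in any scene with $|S_T|\leq K$, every sphere contains at most $C_\delta'K^{1/3+\delta}$ points of $S_T$.
\end{lemma}

\begin{proof}
Index the image sources by their cells $\bm n\in\Z^3$. By Section~\ref{sec:direct}, $S_T$ is stable under lowering any $|n_j|$. Each of its points therefore satisfies $\prod_j(|n_j|+1)\leq K$. In particular all $|n_j|$ are less than $K$, and $S_T$ is covered by at most $6K^{1/3}$ layers $\{n_j=\text{const}\}$.

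Fix a layer and the parities of the two other indices $u,v$. The coordinates of the source are affine functions of $u$ and of $v$, so the equation of the sphere becomes
\[
Au^2+Bv^2+Cu+Dv+E=0,
\]
with real coefficients and $A,B>0$. It suffices to show that this equation has $O_\delta(K^\delta)$ integer solutions with $|u|,|v|<K$. The argument is classical (compare \cite{HB}), and we include it because uniformity in the coefficients matters.

Suppose that there are at least five solutions. The curve is then an ellipse, and it is the only conic through five of them. The integer matrix with the five corresponding rows $(u^2,v^2,u,v,1)$ thus has a one-dimensional kernel. By Cramer's rule, we can rescale the equation so that its coefficients are integers of size $O(K^6)$, still with $A,B>0$. Completing the squares gives
\[
\big(B(2Au+C)\big)^2+AB\,(2Bv+D)^2=n,\qquad n=B(BC^2+AD^2-4ABE),
\]
where $0<n=O(K^{24})$. Distinct solutions yield distinct algebraic integers of norm $n$ in $\mathbb Q(\sqrt{-AB})$. This field has at most $6$ units, and its number of ideals of norm $n$ is at most the number of divisors of $n$. The divisor bound completes the proof.
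\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take an array as in Lemma~\ref{lem:fifteen}. Applied with $\zz=\rr_k$, that lemma shows that each source is isolated by at least $M-15$ microphones.

\emph{Proof of (i).} Let $P$ be the largest number of sources of $S$ at the same distance from a microphone. By Lemma~\ref{lem:sphere}, we may assume that $M\geq120P$. Each source is then isolated by four non-coplanar microphones, so \eqref{eq:H} holds and $G$ is injective for large $f$. Define
\[
\theta_{m,k}=\frac{d_m(\rr_k)^{-2}}{\sum_{m'}d_{m'}(\rr_k)^{-2}}.
\]
Since the scene is separated, $d_{m'}(\rr_k)\leq d_m(\rr_k)+\Delta\leq2d_m(\rr_k)$. Hence $0<\theta_{m,k}\leq4/M$, and $\sum_m\theta_{m,k}=1$. We look for weights
\[
w_{m,\rho}=\sum_{k:\,d_m(\rr_k)=\rho}\theta_{m,k}\,t_k.
\]
They have the form \eqref{eq:lagrange}, so they equal $w^*$ if they are feasible. Feasibility reads
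\[
t_k=1-\sum_{l\neq k}E_{kl}\,t_l,\qquad\text{where}\quad E_{kl}=\sum_{m:\,d_m(\rr_l)=d_m(\rr_k)}\theta_{m,l}\geq0.
\]
For a given $k$, at most $15$ microphones contribute, each through fewer than $P$ indices $l$. Thus $\sum_{l\neq k}E_{kl}\leq60P/M\leq1/2$. The right-hand side is therefore a contraction of $[1/2,1]^{|S|}$ for the supremum norm, and its fixed point gives
\[
0<w^*_{m,\rho}\leq4P/M\qquad\text{for every arrival}.
\]
By Lemma~\ref{lem:fifteen}, $W_{w^*}(\zz)\leq60P/M\leq1/2$ for all $\zz\notin S$. Lemmas~\ref{lem:limit} and~\ref{lem:nondeg} show that $\eta_V$ is non-degenerate for large $f$.

\emph{Proof of (ii).} We now use the constant weights $w=1/M$ instead of $w^*$. They satisfy $W_w\leq15/M<1$ outside $S$. For large $f$, Lemmas~\ref{lem:limit} and~\ref{lem:nondeg} provide $\eta=\Gamma^*\vv$ with $\eta=1$ on $S$ and $|\eta|<1$ on $X\setminus S$. If $\Gamma\psi=\Gamma\psi^*$, then
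\[
\tv\psi\geq\int\eta\,d\psi=\int\eta\,d\psi^*=\tv{\psi^*},
\]
and equality forces $\psi$ to be concentrated on $S$. The vectors $\gamma(\rr_k)$ are independent by Lemma~\ref{lem:rank}, so in that case $\psi=\psi^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With one microphone, $\gamma$ depends on a single distance and $G$ is never injective. For $M\geq2$, the lower bound is Theorem~\ref{th:lower}(i). The upper bound is Theorem~\ref{th:upper}(i), after enlarging $C_\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extra}]
Let $\psi_\lambda$ solve \eqref{eq:blasso}. Comparing its cost with that of $\psi^*$ gives $\tv{\psi_\lambda}\leq\tv{\psi^*}$ and $\Gamma\psi_\lambda\to\Gamma\psi^*$. Since $\gamma$ is continuous on $X$ and vanishes at infinity, every weak-$*$ limit point solves \eqref{eq:bp}. By Theorem~\ref{th:upper}(ii), $\psi_\lambda\to\psi^*$.

For small $\lambda$, the positive part of $\psi_\lambda$ therefore charges each of the disjoint balls of radius $\tau/f$ around the $\rr_k$. If its support had at most $|S|$ points, $\psi_\lambda$ would have the form \eqref{eq:faithful}, which Theorem~\ref{th:lower}(iii) excludes.
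\end{proof}

\begin{remark}[The order of the quantifiers]\label{rk:typical}
Suppose instead that the room and the source are fixed first. For almost every array in $\Omega^M$, every microphone isolates every source, and the count in Lemma~\ref{lem:fifteen} gives $3$ in place of $15$. If the scene is separated, then $w^*_{m,d_m(\rr_k)}=\theta_{m,k}\leq4/M$, so $W_{w^*}\leq12/M$ outside $S$. For $M\geq13$, the scene is thus certified at every duration. This agrees with the observation of \cite{DFPS}. The cube-root law is the cost of covering all rooms with the same array.
\end{remark}

\section{An example with 32 microphones}\label{sec:example}

The experiments of \cite{DFPS} use $M=32$. Take any array of that size with $\Delta\leq L/10$, and the scene given by \eqref{eq:scene} and \eqref{eq:cube}, with $(\ell,R)$ as in Lemma~\ref{lem:generic}. We count solutions of $|\xii|^2=2141$.

The class $\al$ contains the points $(x,5u,5v)$ for which $(x,u^2+v^2)$ is one of
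\[
(-4,85),\qquad(21,68),\qquad(-29,52),\qquad(46,1).
\]
This gives $n_1\geq16+8+8+4=36$. For the class $\be$, consider the fifteen solutions
\[
\begin{array}{lllll}
(2,29,36)&(3,4,46)&(3,14,44)&(12,29,34)&(13,6,44)\\
(13,26,36)&(22,19,36)&(27,16,34)&(32,21,26)&(37,14,24)\\
(38,11,24)&(38,16,21)&(42,4,19)&(42,11,16)&(43,6,16).
\end{array}
\]
Each is congruent to $(2,1,1)$ modulo $5$ after a choice of signs, and its last two entries can be exchanged. Hence $n_2\geq30$.

The common radius $\rho=\ell\sqrt{2141}$ lies between $18.5L$ and $18.6L$. We have
\[
n_1n_2(1-\Delta/\rho)^4\geq1080\,(1-1/185)^4>1050>31^2.
\]
By Lemma~\ref{lem:load}, the scene is obstructed at every $T\geq19L$. For a cube of side about $5$~m and a speed of sound of $343$~m/s, this is a recording of $0.28$~s, with any array up to about $50$~cm across. The simulations in \cite{DFPS} last $50$~ms and use random rooms, so the example does not conflict with them.

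\section{Conclusion and open issues}

At high sampling rates, certifying every separated scene with at most $K$ image sources takes $K^{1/3+o(1)}$ microphones, while exact noiseless recovery takes at most sixteen. In particular, no fixed array has a non-degenerate precertificate for all cuboid rooms and all durations, however wide it is and however fast it samples.

Several questions remain. We do not know whether $K^{1/3}\log\log K$ is the true order of $M^*(K)$. Any improvement of Lemma~\ref{lem:sphere} would carry over directly to the upper bound. We do not claim that sixteen is optimal. Finally, our thresholds on the sampling rate depend on the scene and are not quantified. Explicit thresholds would require counting image sources in thin shells rather than on spheres.

\begin{thebibliography}{99}
\small

\bibitem{AB} J.~B. Allen and D.~A. Berkley. Image method for efficiently simulating small-room acoustics. \emph{J. Acoust. Soc. Am.}, 65:943--950, 1979.

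\bibitem{BK} M.~Boutin and G.~Kemper. A drone can hear the shape of a room. \emph{SIAM J. Appl. Algebra Geom.}, 4:123--140, 2020.

\bibitem{CFG} E.~J. Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 67:906--956, 2014.

\bibitem{dCG} Y.~de~Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.}, 395:336--354, 2012.

\bibitem{DFPS} A.~Deleforge, C.~Foy, Y.~Privat, and T.~Sprunck. Hearing the shape of a cuboid room using sparse measure recovery. arXiv:2509.08443, 2025.

\bibitem{Dok} I.~Dokmani\'c, R.~Parhizkar, A.~Walther, Y.~M. Lu, and M.~Vetterli. Acoustic echoes reveal room shape. \emph{Proc. Natl. Acad. Sci. USA}, 110:12186--12191, 2013.

\bibitem{DP} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15:1315--1355, 2015.

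\bibitem{Fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory}, 50:1341--1344, 2004.

\bibitem{HB} D.~R. Heath-Brown. The density of rational points on curves and surfaces. \emph{Ann. of Math.}, 155:553--598, 2002.

\bibitem{JZ} B.~Jin and Z.~Zhou. On the unique identification of finitely many radial heat sources. arXiv:2611.30686, 2026.

\bibitem{Landau} E.~Landau. Zur analytischen Zahlentheorie der definiten quadratischen Formen (\"Uber die Gitterpunkte in einem mehrdimensionalen Ellipsoid). \emph{Sitzungsber. Preuss. Akad. Wiss.}, pages 458--476, 1915.

\bibitem{Olds} C.~D. Olds. On the representations, $N_3(n^2)$. \emph{Bull. Amer. Math. Soc.}, 47:499--503, 1941.

\bibitem{PKP} C.~Poon, N.~Keriven, and G.~Peyr\'e. Support localization and the Fisher metric for off-the-grid sparse regularization. In \emph{Proc. AISTATS}, 2019. arXiv:1810.03340.

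\bibitem{SDPF} T.~Sprunck, A.~Deleforge, Y.~Privat, and C.~Foy. Fully reversing the shoebox image source method: from impulse responses to room parameters. arXiv:2405.03385, 2024.

\bibitem{ZY} P.~Zhao and B.~Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.

\end{thebibliography}

\end{document}
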